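# EUFⁿ with Conjunctive Loop Guards: An Undecidable Single Loop and a Complexity Trichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

The logic EUFⁿ of Du, Chen, Hong and Dong adds terms $f^n(x)$, with $n$ a natural number variable, to equality with uninterpreted functions. It is used to encode programs whose loops are unnested, branch-free and unary. Loop conditions introduce bounded universal quantifiers into this encoding. Verification was claimed to remain decidable as long as no *periodic equivalence*, an equation between a term and a proper superterm, arises.

We show that this fails for a single loop. We construct a fixed loop `while (u = v) {…}` whose body consists of assignments over two unary functions. Verifying straight-line code around this loop is undecidable, even on acyclic lists with one bit of data per cell.

We then classify these programs when their loop conditions are conjunctions of literals. With one function symbol, verification is coNP-complete over acyclic structures and coNEXPTIME-complete over all structures. With two or more symbols, it is coNP-complete if the structures are acyclic and the loops test only disequalities. Dropping either of these two restrictions makes it undecidable.

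## 1 Introduction

Equality with uninterpreted functions (EUF) assumes only that functions map equal arguments to equal results. Each finite execution of a program over such functions is described by an EUF formula, which congruence closure can decide. A loop has infinitely many executions, and verification of uninterpreted programs is undecidable in general [8].

Du, Chen, Hong and Dong [5] introduced EUFⁿ, which describes all executions of a simple loop at once. For example, $n$ iterations of `while (x != y) { x := f(x); y := g(y) }` produce the values $f^n(x)$ and $g^n(y)$. They give a decision procedure for the quantifier-free logic by reduction to existential Presburger arithmetic with divisibility (EPAD).

An exact encoding must also say that the loop did not stop earlier. This requires a *guard*
$$\forall i<n.\ f^i(x)\neq g^i(y).$$
A loop that tests an equality gives a guard with $=$ in place of $\neq$. Theorem 9 of [5] admits both kinds. It argues that, without periodic equivalences, the encoding reduces to Presburger arithmetic. Earlier work points the same way: Bozga and Iosif [4] proved that flat list programs are undecidable on heaps with several cycles, but decidable on heaps with at most one.

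This paper determines how far such guards can be added. Excluding cycles turns out to be insufficient. A derivation may use unboundedly many instances of one equality guard, and these instances can carry out a computation. The quantifier-free decidability theorem of [5] is not affected, and our proofs do not use it.

The contributions are as follows.

1. We construct a branch-free loop with one equality test and two unary functions that makes verification undecidable on acyclic structures (Theorem 1). Hence the two conditions in Theorem 9 of [5] do not imply decidability (Corollary 1).
2. We prove lower bounds for loops that test only disequalities, when cycles are allowed. Verification is coNEXPTIME-hard with one function symbol and undecidable with two (Theorem 3).
3. We prove matching upper bounds for all remaining cases (Theorems 4 and 5). This gives a trichotomy for unary programs with unnested, branch-free loops and conjunctive loop conditions (Theorem 2).

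Section 2 defines the programs and formulas. Section 3 constructs the undecidable loop, and Section 4 proves the trichotomy. Section 5 discusses related work, and Section 6 concludes.

## 2 Logic of Guarded EUFⁿ

This section fixes the syntax and shows on an example what equality guards can express.

### 2.1 Syntax of Programs

All function symbols are unary and denote total functions. For a word $w=a_1\cdots a_k$ of function symbols, $x\cdot w$ denotes $a_k(\cdots a_1(x)\cdots)$. A structure is *acyclic* if $e\cdot w\neq e$ for every element $e$ and every nonempty word $w$.

Programs are built from `x := y`, `x := f(y)`, `assume`, `assert`, sequencing, `if` and `while`. Conditions are Boolean combinations of equations between variables. Nested terms and simultaneous assignments abbreviate code with temporary variables. Variables start with arbitrary values.

A program *fails* in a structure if some execution there reaches a false assertion. It is *correct* over a class of structures if it fails in none of them. *Verification* is the problem of deciding correctness.

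**Definition 1 (Flat Program).** A program is *flat* if every loop body is a sequence of assignments and `assume` statements, and every condition in the head or body of a loop is a conjunction of literals. It is *negative* if all these literals are disequalities.

Conditions outside loops are unrestricted.

### 2.2 Syntax of Formulas

**Definition 2 (Guarded Formula).** A *guarded formula* is a conjunction of:

- equations $y=x\cdot w^n$ and disequations $x\neq y$;
- guards $\forall i<n.\ x\cdot p^iu\bowtie y\cdot q^iv$, where $\bowtie$ is $=$ or $\neq$;
- linear equations between the natural number variables.

The words $w,p,q,u,v$ are written out and may be empty. The formula is *negative* if all its guards use $\neq$.

Ordinary equations $y=x\cdot w$ are the case $n=1$. The next lemma is the encoding of [5], together with a size bound.

**Lemma 1 (Encoding).** A nondeterministic polynomial-time procedure maps each flat program $P$ to guarded formulas over the same function symbols. For every structure $M$, the program fails in $M$ if and only if some output is satisfiable in $M$. If $P$ is negative, so are the outputs.

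*Proof.* See Appendix A. ∎

### 2.3 An Example of an Equality Guard

Read $f$ as the next pointer of a list and $g$ as its data field. Write $S(t)=g(f^t(x))$ and $P(t)=g(f^t(y))$, and consider
$$\forall i<n.\quad S(i)=S(2i)\ \land\ S(i)=S(2i+1)\ \land\ P(i)=P(2i)\ \land\ S(i)=P(2i+3). \tag{1}$$
For which $n\ge1$ does (1) imply $P(n)=S(0)$?

The first two equations give $S(t)=S(0)$ for all $t<2n$. The third gives $P(n)=P(d)$, where $d$ is the odd part of $n$. If $d\geq3$, the fourth gives $P(d)=S(0)$.

On the other hand, take two disjoint lists. Put $P(t)=1$ when $t$ is a power of two, and let all other data be $0$. This satisfies (1).

So $P(n)=S(0)$ follows exactly when $n$ is not a power of two. This condition is not ultimately periodic, so no Presburger formula expresses it. Yet (1) never equates a term with a proper superterm.

## 3 Undecidability of a Single Loop

This section extends the example to a simulation of a Turing machine. When $n$ is a power of two, a list position below $2n$ is a binary register. An equation between positions $\beta n+i$ and $2i+b$ removes the leading bit $\beta$ and appends the bit $b$. We first show that this operation suffices for computation, and then generate all the required equations with one loop.

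### 3.1 Shift Machines

**Definition 3 (Shift Machine).** A *shift machine* has a finite state set $Q$, distinct states $\iota,\mathsf h,\mathsf s\in Q$, and a transition function
$$\delta:(Q\setminus\{\mathsf h,\mathsf s\})\times\{0,1\}\to Q\times\{0,1\}.$$
It operates on a register of $N\ge1$ bits. If $\delta(\sigma,\beta)=(\sigma',b)$, the configuration $(\sigma,\beta\omega)$ moves to $(\sigma',\omega b)$. We say that this step *reads* $\beta$ and *writes* $b$. The machine stops in $\mathsf h$ and in $\mathsf s$.

The state $\mathsf h$ will signal halting, and $\mathsf s$ will signal a lack of space.

**Lemma 2 (Simulation).** Let $U$ be a deterministic Turing machine. There are a shift machine and a computable coding $w\mapsto[w]$ of configurations of $U$ by binary words beginning with $1$, such that the run from $(\iota,0^{N-|[w]|}[w])$ behaves as follows.

1. If $U$ does not halt from $w$, the run stops in $\mathsf s$ for every $N\geq|[w]|$.
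2. If $U$ halts from $w$, the run stops in $\mathsf h$ for all sufficiently large $N$.

*Proof.* Write a configuration as a word $w=w_1\cdots w_\ell$ of tape cells, where the scanned cell also carries the state. Write its successor $w'$ with one more cell on each side. Then $w'_j$ is determined by $w_{j-2},w_{j-1},w_j$, with missing cells taken to be blank. Code the letters and an end marker $\#$ by distinct blocks of $k$ bits, each beginning with $1$. Let $[w]$ be the code of $w\#$.

In state $\iota$, the machine writes $0$ and stays in $\iota$ as long as it reads $0$. Reading a $1$ is the first step of a *round*, which lasts $\ell+4$ blocks of $k$ steps. The machine reads $[w]$ during the first $\ell+1$ blocks and recognizes its end by $\#$. It writes:

- $0^k$ during block $1$;
- the code of $w'_j$ during block $j+1$, for $1\le j\le\ell+2$;
- the code of $\#$ during block $\ell+4$.

This needs only finite memory. If the machine reads a letter carrying a halting state, it enters $\mathsf h$. If it reads a $1$ during the last three blocks, it enters $\mathsf s$. Otherwise it returns to $\iota$ at the end of the round. All other transitions are arbitrary.

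Suppose that a round starts with register $[w]0^z$ and that $w$ is not halting. After $[w]$, the machine reads $0^z$ and then its own output, which begins with $0^k1$. It therefore enters $\mathsf s$ exactly when $z+k<3k$. Otherwise the round ends with register $0^{z-2k}[w']$, and the next round starts with $[w']0^{z-2k}$.

Each simulated step thus consumes $2k$ of the $N-|[w]|$ initial zeros. Both claims follow. ∎

### 3.2 The Doubling Graph

Fix a universal machine $U$ and its shift machine. Let $R=Q\cup\{\mathsf p\}$, where $\mathsf p$ is new. The *rules* are the tuples $(\sigma,\beta,\sigma',b)$ with $\delta(\sigma,\beta)=(\sigma',b)$, together with four tuples that correspond to (1):
$$(\mathsf s,0,\mathsf s,0),\qquad(\mathsf s,0,\mathsf s,1),\qquad(\mathsf p,0,\mathsf p,0),\qquad(\mathsf s,0,\mathsf p,3).$$

**Definition 4 (Doubling Graph).** The undirected graph $G_n$ has vertex set $R\times\mathbb N$. For each rule $(\sigma,\beta,\sigma',b)$ and each $0\le i<n$, it has an edge between $(\sigma,\beta n+i)$ and $(\sigma',2i+b)$. We call $n$ a *witness* for $m$ if $n>m$ and neither $(\mathsf p,n)$ nor $(\iota,m)$ is connected to $(\mathsf s,0)$ in $G_n$.

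**Lemma 3 (Witnesses).** Let $m$ have binary expansion $[w]$. Then $m$ has a witness if and only if $U$ halts from $w$.

*Proof.* When $n=2^{N-1}$, identify each vertex $(\sigma,t)$, where $\sigma\in Q$ and $t<2n$, with the configuration whose register is the $N$-bit expansion of $t$. The edges that come from $\delta$ are then exactly the steps of the shift machine.

Let $n$ be a witness. As in Section 2.3, every $(\mathsf s,t)$ with $t<2n$ is connected to $(\mathsf s,0)$, and so is $(\mathsf p,n)$ unless $n$ is a power of two. Hence $n=2^{N-1}$ for some $N$, and $n>m$ gives $N\geq|[w]|$. If $U$ did not halt, the run in Lemma 2(1) would connect $(\iota,m)$ to some $(\mathsf s,t)$ with $t<2n$. So $U$ halts.

Conversely, suppose that $U$ halts. Choose $n=2^{N-1}>m$ large enough for Lemma 2(2). Let $Z$ consist of the configurations whose run stops in $\mathsf h$, and of the vertices $(\mathsf p,2^e)$ for $e\ge0$. No edge leaves $Z$:

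- A machine edge joins a configuration to its unique successor, so both ends or neither lie in $Z$.
- The same holds for an edge between $(\mathsf p,i)$ and $(\mathsf p,2i)$.
- The other three rules give edges with both ends outside $Z$.

The set $Z$ contains $(\iota,m)$ and $(\mathsf p,n)$, but not $(\mathsf s,0)$. So $n$ is a witness. ∎

### 3.3 The Program

Number the rules $(\sigma_j,\beta_j,\sigma'_j,b_j)$ for $j=1,\dots,r$. The program $P_m$ has inputs `a[σ,0]` and `a[σ,1]` for $\sigma\in R$, and inputs `x_0`, `y_0`, `z_0`, `c`. Indexed names are ordinary variables, and each `for` abbreviates straight-line code.

```
 1  for j = 1..r:  x_j := a[σ_j,β_j];  y_j := f^(b_j)(a[σ'_j,0]);  z_j := c
 2  u := g(x_0);  v := g(y_0)
 3  while (u = v) {
 4      (x_0,...,x_r) := (x_1,...,x_r, f(x_0))
 5      (y_0,...,y_r) := (y_1,...,y_r, f(f(y_0)))
 6      (z_0,...,z_r) := (z_1,...,z_r, z_0)
 7      u := g(x_0);  v := g(y_0)  }
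 8  assume(z_0 != c)
 9  for each rule j with β_j = 0:  assume(x_j = a[σ_j,1])
10  for t = 0..m:  assume(f^t(a[p,0]) != a[p,1])
11  assume(g(a[p,1]) != g(a[s,0]))
12  assert(g(f^m(a[ι,0])) = g(a[s,0]))
```

The loop visits $r+1$ pairs of pointers in turn. It compares the data under the current pair, and advances one pointer by one cell and the other by two. Pairs $1,\dots,r$ implement the rules. Pair $0$ lets the loop exit.

### 3.4 Correctness of the Reduction

**Theorem 1 (Undecidability of a Single Loop).** The programs $P_m$ use two unary functions and share one fixed loop, which has a single equality test and a body of assignments. The set of $m$ for which $P_m$ is correct is $\Pi^0_1$-complete. This set is the same over acyclic structures as over all structures.

*Proof.* We show that failure in any structure yields a witness for $m$, and that a witness yields failure in an acyclic structure.

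Let $X_j,Y_j,Z_j$ be the values of `x_j`, `y_j`, `z_j` on entering the loop. After $(r+1)i+j$ iterations, where $0\le j\le r$, we have
$$\mathtt{x}_0=f^i(X_j),\qquad \mathtt{y}_0=f^{2i}(Y_j),\qquad \mathtt{z}_0=Z_j. \tag{2}$$

*From failure to a witness.* By line 8 and (2), the loop exits after $(r+1)n$ iterations for some $n$. The tests that succeeded give
$$g(f^i(X_j))=g(f^{2i}(Y_j))\qquad(0\le i<n,\ 0\le j\le r). \tag{3}$$
At the exit, $\mathtt x_j=f^n(X_j)$. Every $\sigma$ that is the source of a rule is also the source of a rule with $\beta=0$. For all these $\sigma$, line 9 gives $\mathtt a[\sigma,1]=f^n(\mathtt a[\sigma,0])$.

Label the vertex $(\sigma,t)$ of $G_n$ by $g(f^t(\mathtt a[\sigma,0]))$. By (3), adjacent vertices have equal labels. Line 10 gives $n>m$. By line 11 and the failure of line 12, the labels of $(\mathsf p,n)$ and $(\iota,m)$ differ from that of $(\mathsf s,0)$. So $n$ is a witness.

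*From a witness to failure.* Let $n$ be a witness. Take the list cells $(R\cup\{\mathsf x,\mathsf y\})\times\mathbb N$, where $\mathsf x,\mathsf y$ are new, and put $f(\sigma,t)=(\sigma,t+1)$. Add two data values $d_0,d_1$, each the root of its own free $\{f,g\}$-tree.

On $R\times\mathbb N$, let $g$ be $d_0$ on the component of $(\mathsf s,0)$ and $d_1$ elsewhere. On the two extra lists, let $g$ be $d_0$, except that $g(\mathsf x,n)=d_1$. This structure is acyclic.

Start with $\mathtt a[\sigma,\beta]=(\sigma,\beta n)$, $\mathtt x_0=(\mathsf x,0)$, $\mathtt y_0=(\mathsf y,0)$ and $\mathtt z_0\neq\mathtt c$. By (2), the loop exits after exactly $(r+1)n$ iterations. Lines 8–11 pass, and line 12 fails.

Hardness now follows from Lemma 3. Membership in $\Pi^0_1$ follows by enumerating the finite paths and deciding each in EUF. ∎

Theorem 9 of [5] asserts decidability for a class of programs with two properties:

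1. The program has an EUFⁿ encoding.
2. The two sides of an assumed equation are never joined by a satisfiable superterm edge. That is, neither side is derived to be a proper superterm of the other.

Its proof, and the discussion after it, take this class to contain all such programs.

**Corollary 1.** Verification is undecidable for programs with these two properties.

*Proof.* We put $P_m$ in the loop format that the appendix of [5] encodes. Delete line 8 and the variables `z_j`. Replace lines 4–6 by `assume(g(x_j) = g(y_j))` for $1\le j\le r$, followed by `x_j := f(x_j); y_j := f(f(y_j))` for $0\le j\le r$. Then $n$ iterations test exactly the equations (3), so the proof of Theorem 1 applies. The first property holds by [5, Theorem 8].

For the second, fix any $n$. Take the lists, trees and initial values used above, but let $g$ be $d_0$ on every list cell. This structure satisfies every equation of the encoding. If those equations made one side of an assumed equation a proper superterm of the other, the structure would contain a cycle. It contains none. ∎

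The step of [5] that fails is the translation of equivalence conditions into Presburger arithmetic. Section 2.3 is already a counterexample to that step.

## 4 A Complexity Trichotomy

Theorem 1 uses a second function symbol and an equality guard. This section shows that, over acyclic structures, it needs both. It also determines the effect of allowing cycles.

**Theorem 2 (Trichotomy).** Verification of flat programs (Definition 1) has the following complexity.

| Structures | Loop literals | One symbol | Two or more symbols |
|---|---|---|---|
| acyclic | $\neq$ | coNP-complete | coNP-complete |
| acyclic | $=$ and $\neq$ | coNP-complete | undecidable |
| all | $\neq$ | coNEXPTIME-complete | undecidable |
| all | $=$ and $\neq$ | coNEXPTIME-complete | undecidable |

*Proof.* A single assertion can express that a propositional formula is a tautology, which gives coNP-hardness. The other lower bounds are Theorems 1 and 3. The upper bounds follow from Lemma 1 and Theorems 4 and 5. ∎

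We use three known results. Satisfiability of existential Presburger formulas is in NP [3]. Satisfiability of EPAD formulas, which may also contain divisibilities between linear terms, is in NEXPTIME [7] and is NEXPTIME-hard under polynomial-time reductions [2, Theorem 1.1]. Solvability of polynomial equations over $\mathbb N$ is undecidable [9].

### 4.1 Disequality Guards with Cycles

**Theorem 3 (Lower Bounds with Cycles).** Over all structures, verification of negative flat programs is coNEXPTIME-hard with one function symbol and undecidable with two. Both hold when every loop has the form `while (x != y) {assignments}`.

*Proof.* We build code fragments that can be passed only if a given arithmetic relation holds.

*Numbers.* Represent a number $a$ by inputs `s_a` and `e_a`. Its value is the least $t$ with $f^t(\mathtt s_a)=\mathtt e_a$, or $0$ if there is none. Let `repeat a {B}` stand for

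```
t := s_a;  while (t != e_a) { t := f(t); B }
```

If this loop terminates, it performs $a$ iterations. The relation $a=1$ is enforced by `assume(s_a != e_a ∧ f(s_a) = e_a)`.

*Comparing iteration counts.* A *gauge* is a pair of fresh inputs `p`, `q`. To *measure* a sequence of loops, copy the gauge to `p'`, `q'` and apply $f$ to both copies in every iteration. Afterwards, execute `assume(p' != q' ∧ f(p') = f(q'))`.

If this passes, the total number of iterations is the largest $t$ with $f^t(\mathtt p)\neq f^t(\mathtt q)$. Two sequences measured with the same gauge therefore have the same count. Every count is realized by two lists that merge at the right point. We enforce $a+b=c$ by measuring `repeat a {}; repeat b {}` and `repeat c {}` with one gauge.

*Cycles.* For a function symbol $h$, the fragment $\mathrm{Cycle}_h(\mathtt o,a)$ uses one gauge to measure `repeat a {}` and

```
t := h(o);  while (t != o) { t := h(t) }
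```

It forces `o` to lie on an $h$-cycle of length exactly $a+1$.

*Divisibility.* To enforce $(a+1)\mid b$, take a fresh input `o`. Execute $\mathrm{Cycle}_f(\mathtt o,a)$, followed by `x := o; repeat b {x := f(x)}; assume(x = o)`.

*Least common multiples.* This fragment alone uses $g$. Take a fresh input `o`, and execute $\mathrm{Cycle}_f(\mathtt o,a)$ and $\mathrm{Cycle}_g(\mathtt o,b)$. Then use one gauge to measure `repeat c {}` and

```
x := f(o);  y := g(o);
while (x != y) { x := f(x); y := g(y) };  assume(x = o)
```

If this passes, $c+1$ is a common multiple of $a+1$ and $b+1$. A smaller positive common multiple would have ended the loop earlier. Hence $c+1=\operatorname{lcm}(a+1,b+1)$. Conversely, if this relation holds, the fragment passes on two cycles that share only `o`.

*Formulas.* Translate conjunction by sequencing, and disjunction by an `if` that compares two fresh inputs. End the program with a false assertion. A failing execution gives a solution of the formula. Conversely, different fragments share only the inputs that represent numbers. A solution therefore gives a failing execution in the disjoint union of the required lists, gauges and cycles, with unspecified function values chosen arbitrarily.

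Every EPAD formula reduces in polynomial time to a positive Boolean combination of the relations $a=1$, $a+b=c$ and $(a+1)\mid b$ over $\mathbb N$. To obtain it, write integers as differences, build coefficients by doubling, split cases on signs and on a divisor being zero, and express non-divisibility by a nonzero remainder. This proves the first claim.

With $g$, the identity $\operatorname{lcm}(a+1,a+2)=a^2+3a+2$ defines squaring, and hence multiplication. This proves the second. ∎

### 4.2 One Function Symbol

**Theorem 4 (Upper Bounds for One Symbol).** Satisfiability of guarded formulas with one function symbol is in NEXPTIME over all structures, and in NP over acyclic structures.

*Proof.* Only the substructure generated by the values of the $k$ variables matters. Follow their orbits one after another, each until it first meets a point already visited. Call the $k$ values and the at most $k$ meeting points *junctions*.

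The substructure is partitioned into *segments*. Each starts at a junction and either ends just before the next junction or is infinite. We guess the junctions, the values of the variables, and the successor of each junction, if any. The lengths of the finite segments are positive integer unknowns, and every choice of lengths gives a structure. In the acyclic case, we require the successor map to be acyclic.

A *region* is either a cycle of $f$ or a segment that is not on a cycle. Its *modulus* $\Lambda$ is the length of the cycle in the first case and $0$ in the second. Fix a junction $s$ in the region. If the orbit of $x$ meets the region, let $D_x$ be its first arrival time at $s$, which is a sum of unknowns. The times that the orbit spends in the region form an interval, possibly unbounded, with linear endpoints. Two points of the region satisfy
$$f^t(x)=f^{t'}(y)\iff\Lambda\mid(t-D_x)-(t'-D_y),$$
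where $0\mid z$ means $z=0$. This translates all quantifier-free conjuncts.

Now consider a guard $\forall i<n.\ f^{ai+b}(x)\bowtie f^{ci+d}(y)$. For each region, the indices $i\in[0,n)$ at which both terms lie in that region form an interval $[l,r)$, with $l=r$ if it is empty. Its endpoints are existentially definable by minima, maxima and division by constants. Different regions give disjoint intervals. On such an interval, the terms are equal exactly when
$$\Lambda\mid\kappa i+\lambda, \tag{4}$$
where $\kappa=a-c$ is a constant and $\lambda$ is linear in the unknowns.

*An equality guard* holds if and only if the lengths $r-l$ sum to $n$ and (4) holds throughout each interval. It suffices to test (4) at those of $l$ and $l+1$ that lie in the interval, since two consecutive solutions give $\Lambda\mid\kappa$.

*A disequality guard* holds if and only if no interval contains a solution of (4). If $\kappa=0$, this says that $l=r$ or $\Lambda\nmid\lambda$. Otherwise, guess and impose the residue of $\Lambda$ modulo $|\kappa|$. This fixes the constant $\gamma=\gcd(\Lambda,\kappa)$. There are three cases.

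- If $\gamma\nmid\lambda$, then (4) has no solution.
- If $\gamma\mid\lambda$ and $\Lambda=0$, it has one solution. We require an integer solution $j\notin[l,r)$.
- If $\gamma\mid\lambda$ and $\Lambda>0$, its solutions form a residue class modulo $\Lambda/\gamma$. We require an integer solution $j$ with $j<l$ and $r\le j+\Lambda/\gamma$.

The result is an EPAD formula of polynomial size. In the acyclic case every modulus is $0$, so it is an existential Presburger formula. ∎

### 4.3 Disequality Guards without Cycles

We first restrict the shape of a model. We then replace each guard by polynomially many instances.

**Definition 5 (Skeleton).** A *skeleton* is a finite acyclic directed multigraph whose edges are labeled by nonempty words. Among the edges leaving a vertex, no label may be a prefix of another.

Its structure $F$ consists of the pairs $(s,\omega)$, where $s$ is a vertex and no label leaving $s$ is a prefix of the word $\omega$. A symbol $a$ sends $(s,\omega)$ to $(s',\varepsilon)$ if $\omega a$ labels an edge from $s$ to $s'$. Otherwise it sends $(s,\omega)$ to $(s,\omega a)$.

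We identify $s$ with $(s,\varepsilon)$. The structure $F$ is acyclic, because each step lengthens $\omega$ or moves forward in the graph.

**Lemma 4 (Skeleton Models).** Suppose that a negative guarded formula is satisfiable in an acyclic structure. Then it is satisfiable in the structure of a skeleton with polynomially many vertices and edges, with every variable placed at a vertex. Each label is a prefix of a power of a rotation of a word $w$ from one of the equations.

*Proof.* Take a solution in an acyclic structure $M$, and let $S$ be the set of values of the variables. For each equation $y=x\cdot w^n$, cut the path that reads $w^n$ from $x$ at every visit to $S$. By acyclicity, there are fewer than $|S|$ pieces.

Use these pieces as edges on $S$, identifying pieces with the same start and label. No piece visits $S$ in its interior, so the prefix condition holds. The equations hold in $F$ by construction.

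The map $(s,\omega)\mapsto s\cdot\omega$ is a homomorphism from $F$ to $M$. Terms that differ in $M$ therefore differ in $F$, so all disequations and guards hold. ∎

Consider a guard $\forall i<n.\ x\cdot p^iu\neq y\cdot q^iv$. If $p$ is empty, name $x\cdot u$ by a fresh variable, so that $u$ is empty too. Treat $q$ likewise. Then add equations $x'=x\cdot p^n$ and $y'=y\cdot q^n$, with $x',y'$ fresh.

Take a skeleton in which the equations hold, with the variables at vertices. The word $p^n$ labels a path from $x$ to $x'$. Let $\mathcal D$ be the set of label lengths of the initial subpaths of this path, including $0$. Define $\mathcal D'$ from $y$ and $q$ in the same way.

Call an index $i$ *critical* if $p$ is nonempty and
$$|p|\,i\le D+\ell\le|p|(i+1)+|u|$$
for some $D\in\mathcal D$ and some edge label of length $\ell$, or if the same holds for $q$, $v$ and $\mathcal D'$.

**Lemma 5 (Test Points).** If the guard is violated, its least violating index $i$ satisfies one of the following.

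1. $0\le i-i_0\le|u|+|v|+1$, where $i_0$ is critical or $i_0=-1$.
2. $|p|\neq|q|$ and $|p|\,i+|u|-D=|q|\,i+|v|-D'$ for some $D\in\mathcal D$ and $D'\in\mathcal D'$.

*Proof.* Assume that $i$ is not critical, since otherwise (1) holds. Let $l\geq0$ be least such that $[l,i]$ contains no critical index. Then $l-1$ is critical or equals $-1$.

For $t<n$, the word component of $x\cdot p^t$ has length $|p|t-D$ for some $D\in\mathcal D$. If reading $p$ or $u$ from this element completes an edge, then $t$ is critical. The same holds for the other side.

Write $x\cdot p^l=(s,\alpha)$ and $y\cdot q^l=(s',\beta)$. It follows that, for $0\le j\le i-l$, the two terms at index $l+j$ are $(s,\alpha p^ju)$ and $(s',\beta q^jv)$. Since $i$ violates the guard, $s=s'$ and
$$\alpha p^ju=\beta q^jv\qquad\text{for } j=i-l. \tag{5}$$

If $|p|\neq|q|$, comparing lengths in (5) gives case (2). If $p$ and $q$ are both empty, minimality gives $j=0$, which is case (1).

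Finally, let $|p|=|q|>0$, and suppose that $j>|u|+|v|$. The displayed factors $p^j$ and $q^j$ then overlap in at least $|p|$ positions. Delete $|p|$ consecutive positions of this overlap. This turns $p^j$ into $p^{j-1}$ and $q^j$ into $q^{j-1}$, so $i-1$ also violates the guard. That contradicts minimality. Hence $j\le|u|+|v|$, which is case (1). ∎

**Theorem 5 (Upper Bound for Negative Formulas).** Satisfiability of negative guarded formulas over acyclic structures is in NP, for any number of unary function symbols.

*Proof.* Prepare the guards as above. Guess the graph of a skeleton as in Lemma 4, the vertices of the variables, the path for each equation, and the rotation that generates each label. The label lengths are positive integer unknowns.

Every index in Lemma 5 belongs to an explicit polynomial-size list of expressions $\lfloor\lambda/c\rfloor+d$, where $\lambda$ is linear and $c,d$ are constants. In particular, a critical index for $p$ equals $\lfloor(D+\ell)/|p|\rfloor-d$ with $0\le d\le|u|+1$. Replace each guard by its instances at those listed expressions that lie in $[0,n)$. By Lemma 5, this replacement is exact once the equations hold.

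It remains to check the prefix condition and polynomially many equations and disequations. We have $s\cdot\omega=(s',\rho)$ exactly when $\omega$ is the label of a path from $s$ to $s'$ followed by $\rho$, and no label leaving $s'$ is a prefix of $\rho$. The graph is acyclic, so this path is short and can be guessed.

All checks now compare lengths and factors of words. Each of these words is a concatenation of polynomially many pieces, and each piece has an explicit period and a linear length. Such comparisons have existential Presburger definitions of polynomial size:

- The letter at a position is determined by the piece containing it and a residue modulo that piece's period.
- Two factors differ if and only if their lengths differ or some position carries different letters.
- Two factors of equal length agree if and only if each pair of pieces agrees on its overlap. For periods of lengths $k$ and $k'$, it suffices to test the first $kk'$ positions of the overlap, or all positions if there are fewer.

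We obtain an existential Presburger formula of polynomial size. Its solutions give acyclic models. By Lemma 4, some guess succeeds whenever an acyclic model exists. ∎

Suppose that the equations along every path of a program have an acyclic term model. Then the program fails in some structure exactly when it fails in an acyclic one. For negative flat programs of this kind, Theorem 5 confirms the decidability claimed in [5] and places verification in coNP.

## 5 Related Work

Mathur, Madhusudan and Viswanathan [8] proved that verification is undecidable for uninterpreted programs with two unary functions. Their loop selects among the instructions of a counter machine. The loop of Theorem 1 executes the same assignments in every iteration, so its path is determined by its iteration count. Jin and Mathur [6] obtain undecidability for ground EUF theories over two unary symbols that are generated by recursion schemes. Their reduction uses the intersection of context-free languages.

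Bozga and Iosif [4] are closest on the program side. They study flat programs on singly linked lists, and prove decidability with at most one cycle and undecidability with several. Describing lists by segments of unknown length, and obtaining multiplication from least common multiples of cycle lengths, are ideas from that work. The underlying arithmetic goes back to Robinson [12].

Theorem 1 shows that one data comparison makes the acyclic case undecidable. Theorems 3 and 4 show that one selector with conjunctive loop conditions is coNEXPTIME-complete when the number of cycles is unrestricted. Conjunctivity matters here. The condition `x != o ∨ y != o'` computes a least common multiple on two $f$-cycles without a second symbol. The coNEXPTIME-hardness rests on the recent lower bound for EPAD by Barros, Cadilhac and Pérez [2].

On the logical side, Aravantinos, Caferra and Peltier [1] showed that indices such as $2i$ make iterated propositional schemata undecidable. Their schemata may have arbitrary Boolean bodies. Our construction needs only equations between two cells, all produced by one test. Simulating machines by shifts on digit expansions is a familiar idea, used for example by Moore [10]. The fact that deterministic computation survives forgetting the direction of its steps is due to Post [11]. Our skeletons are a one-directional variant of Stallings' folded graphs [13].

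## 6 Conclusion

Excluding periodic equivalences does not make EUFⁿ with loop guards decidable. One branch-free loop with one equality test and two unary functions is enough for undecidability. For flat programs with conjunctive loop conditions, decidability is restored by allowing only one function symbol, or by combining acyclic structures with disequality guards. In these cases, verification is coNP-complete over acyclic structures and coNEXPTIME-complete with one symbol over all structures.

## Appendix A. Proof of Lemma 1

Guess the failing assertion and the branches leading to it. Also guess truth values for the atoms of every condition evaluated outside a loop, and of the last test of each loop. Check that they agree with the chosen path, and record them as literals. Introduce a fresh variable for each assignment. It remains to encode the completed iterations of each loop. We use the periodicity argument of [5, Theorem 10].

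Let the program have $k$ variables, and let $z_t$ be the value of $z$ after $t$ iterations. The body determines a map $\pi$ on variables and words $w_z$ of linear length such that $z_{t+1}=(\pi z)_t\cdot w_z$.

Fix $z$ and put $W_j=w_{\pi^jz}$. Then $z_t=(\pi^tz)_0\cdot W_{t-1}\cdots W_0$. For $j\geq k$, the sequence $\pi^jz$ has a period $d_z\le k$. If $d$ is a multiple of $d_z$ and $0\le e<d$, then
$$z_{k+di+e}=\big((\pi^{k+e}z)_0\cdot W_{k+e-1}\cdots W_k\big)\cdot(W_{k+d-1}\cdots W_k)^i\;W_{k-1}\cdots W_0. \tag{6}$$
After naming the first factor by a fresh variable, this has the form $x\cdot p^iu$.

Let $m$ be the number of iterations. If $m<k$, guess $m$ and unroll the loop. Otherwise, for each $1\le d\le k^2$, guess $0\le e_d<d$ and impose $m=k+dn_d+e_d$, with $n_d$ fresh. Equation (6) with $d=d_z$ then gives the final value of each $z$.

A loop literal compares $z_t\cdot w$ with $z'_t\cdot w'$ for all $t<m$, where $z,z',w,w'$ are fixed. Write out the cases $t<k$. Split the remaining cases by the residue $e$ of $t-k$ modulo $d=d_zd_{z'}$. By (6), each residue gives one guard with the sign of the literal. Its bound is a fresh variable equal to $n_d+1$ if $e<e_d$, and to $n_d$ otherwise.

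The formula has polynomial size. In any structure, its solutions correspond exactly to the failing executions that follow the guesses. ∎
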